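# Fast Wasserstein Decay without Fast Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein factor bounds and many diagnostics for Markov chain Monte Carlo (MCMC) are obtained by running two copies of a diffusion with correlated noise until they draw together. We determine a limit of this method. For the underdamped Langevin diffusion with friction $\gamma$ and potential satisfying $mI\preceq\nabla^2U\preceq LI$, the synchronous coupling is known to contract when $\gamma>\sqrt L-\sqrt m$. We prove that this threshold is optimal among all Markovian couplings, up to a universal factor. Below it, there are targets for which every Markovian coupling keeps two typical copies at distance of order $\sqrt d$ for a time exponential in the dimension $d$, although the transition laws contract in Wasserstein distance in time $O(\log d)$. Consequently no Markovian coupling can certify the accelerated rate $\sqrt m$. The obstruction persists for the standard discretizations, and the same exponential separation occurs for the overdamped Langevin diffusion under a dimension-free log-Sobolev inequality.

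*Keywords:* Markovian coupling, Wasserstein decay, Langevin diffusion, Stein factors, acceleration.

## 1. Introduction

Let $P$ be the invariant distribution of a diffusion with semigroup $(P_t)_{t\ge0}$. Gorham, Duncan, Vollmer and Mackey [15] showed that if the laws of the diffusion from any two starting points approach each other quickly in Wasserstein distance, then the Stein equation for $P$ has uniformly regular solutions. The quality of a sample can then be measured by a Stein discrepancy (see [23] for a recent account). They call such diffusions *fast coupling*, and they verify the property with synchronous and reflection couplings.

These couplings are *Markovian*: the correlation between the two driving noises is chosen without knowledge of the future. So are the couplings behind the standard contraction estimates for Langevin dynamics [12, 13, 14] and behind coupling-based diagnostics and estimators [6, 7, 19]. The Wasserstein distance, on the other hand, optimizes over all couplings. When the known constructions fail for a diffusion that converges quickly, we would like to know whether a better construction exists.

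The question is most pressing for the underdamped Langevin diffusion. For an $m$-strongly convex, $L$-smooth potential, it converges in $L^2$ at a rate of order $\sqrt m$ when the friction is $\gamma=\sqrt m$ [10]. Synchronous coupling needs $\gamma>\sqrt L-\sqrt m$ [24], and it delivers only the unaccelerated rate $m/\sqrt L$ [12].

Our main contribution is to show that no better construction exists. If $\gamma$ lies below $\sqrt L-\sqrt m$ by a universal factor, some potential in the class has Wasserstein decay in time $O(\log d)$ while every Markovian coupling needs time $e^{cd}$. It follows that $m/\sqrt L$ is, up to a constant, the best rate that Markovian coupling can prove at any friction.

Our second contribution is the same separation for the overdamped Langevin diffusion, so it requires neither degenerate noise nor irreversibility. Our third extends the underdamped obstruction to the discretizations used in practice.

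All three rest on one observation. If an observable has different volatilities at the two current states, its difference between the copies must fluctuate, however the noises are correlated. We design targets in which these forced fluctuations spread disagreement among coordinates faster than any coupling can remove it.

Section 2 defines the two notions of coupling speed and gives a criterion for bounding each. Section 3 presents the separations, and Section 4 treats discretizations. Section 5 discusses related work and open questions. The appendices contain the proofs.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the $\ell^1$ norm, $M_1(f)$ for the Lipschitz constant of $f$, and $W_1$ for the Wasserstein distance. We work with families indexed by all sufficiently large even $d$. Constants $c,C>0$ never depend on $d$ and may change between lines. An event has *overwhelming probability* if its probability is at least $1-Ce^{-cd}$.

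We say that $P$ satisfies $\mathrm{LSI}(\alpha)$ if $\mathrm{KL}(\nu|P)\le\frac\alpha2 I(\nu|P)$ for all $\nu$, where $I$ is the relative Fisher information. This implies Gaussian concentration of Lipschitz functions, a Poincaré inequality with constant $\alpha$, and $W_1(\nu,P)^2\le2\alpha\,\mathrm{KL}(\nu|P)$ [2].

Finally, $\phi_a(t)=\sqrt{a^2+t^2}-a$. This convex function satisfies $|\phi_a'|\le1$ and $|t|-a\le\phi_a(t)\le|t|$, and $\phi_a''\ge1/(3a)$ on $[-a,a]$.

## 2. Couplings and Wasserstein decay

For a smooth potential $U$ on $\mathbb R^d$, the *overdamped* and *underdamped Langevin diffusions* are

$$dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t,\tag{1}$$

$$dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t.\tag{2}$$

Their invariant laws $P$ are proportional to $e^{-U(x)}$ and $e^{-U(x)-|v|^2/2}$. We write either equation as $dZ_t=b(Z_t)\,dt+\sigma\,dW_t$ and denote its generator by $\mathcal A$. A family is *regular* if $\nabla U(0)=0$, $\|\nabla^2U\|\le C$, $\mathbb E_P|Z|^2\le Cd$, and $P$ satisfies $\mathrm{LSI}(C)$.

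### 2.1. Two notions of coupling speed

**Definition 1** (Markovian coupling). A *Markovian coupling* is a pair of solutions $(Z,Z')$ whose driving noises $W,W'$ are Brownian motions with respect to a common filtration.

Such couplings are also called co-adapted. They may use the whole past and additional randomness. By the Kunita–Watanabe inequality, $d\langle W_i,W'_j\rangle_t=\Gamma_{ij}(t)\,dt$ with $\|\Gamma(t)\|\le1$. The drift of $\Psi(Z_t,Z_t')$ is then $\mathcal G_{\Gamma(t)}\Psi$, where, as in [11],

$$\mathcal G_\Gamma=\mathcal A_z+\mathcal A_{z'}+\textstyle\sum_{i,j}(\sigma\Gamma\sigma^\top)_{ij}\,\partial_{z_i}\partial_{z'_j}.$$

**Definition 2** (Decay rates). A non-increasing integrable function $r$ is a *Wasserstein decay rate* [15, Def. 4] if $W_1(\delta_zP_t,\delta_{z'}P_t)\le r(t)|z-z'|$ for all $z,z',t$. It is a *Markovian decay rate* if the same bound holds for the infimum of $\mathbb E|Z_t-Z'_t|$ over Markovian couplings started at $(z,z')$.

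**Definition 3** (Resistance to coupling). A family *resists coupling* if there are $c>0$ and sets $E$ with $(P\otimes P)(E)\ge1-e^{-cd}$ such that every Markovian coupling started in $E$ satisfies

$$\Pr\big(|Z_t-Z'_t|\ge c\sqrt d\ \text{ for all }t\le e^{cd}\big)\ge1-e^{-cd}.$$

For a regular family, $E$ contains pairs with $|z-z'|\le C\sqrt d$. Resistance therefore forces every Markovian decay rate to satisfy

$$r(t)\ge c\qquad\text{for all }t\le e^{cd}.\tag{3}$$

### 2.2. Lower bounding the coupling time

For a scalar observable $u$, let $\Delta=u(z)-u(z')$. If $\phi$ is convex and $\|\Gamma\|\le1$, Itô's formula and Cauchy–Schwarz give

$$\mathcal G_\Gamma\phi(\Delta)\ge\phi'(\Delta)\big(\mathcal Au(z)-\mathcal Au(z')\big)+\tfrac12\phi''(\Delta)\big(|\sigma^\top\nabla u(z)|-|\sigma^\top\nabla u(z')|\big)^2.\tag{4}$$

The right side does not involve the coupling. We will use it to build functions that drift upward under all couplings at once.

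No coupling can change the law of a single copy, so the drift is only needed on a *typical set*

$$\mathcal K=\{z:\ G_k(z)\le \mathbb E_PG_k+\epsilon_0\sqrt d,\ \ k=1,\dots,k_0\}.$$

Here the $G_k$ are $C$-Lipschitz, and $k_0$ and $\epsilon_0>0$ do not depend on $d$. The next result is proved in Appendix A.

**Theorem 4** (Barrier criterion). *Consider a regular family with typical sets $\mathcal K$. Suppose that there are $\beta>0$ and $C^2$ functions $\Psi(z,z')$ such that*

- *(B1) $|\nabla\Psi|\le C\sqrt d$ and $\Psi\le\beta d+C\sqrt d\,|z-z'|$ on $\mathcal K^2$;*
- *(B2) $\mathcal G_\Gamma\Psi\ge cd$ on $\mathcal K^2\cap\{2\beta d\le\Psi\le3\beta d\}$ for every $\|\Gamma\|\le1$;*
- *(B3) $\Psi\ge3\beta d$ with overwhelming probability under $P\otimes P$.*

*Then the family resists coupling.*

### 2.3. Upper bounding the Wasserstein distance

To establish Wasserstein decay where couplings fail, we use entropy decay in a ball and contraction outside it. The proof is in Appendix B.

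**Proposition 5** (Wasserstein decay from entropy decay). *Consider a regular family such that $|\nabla U(x)-Hx|\le C\sqrt d$ for a symmetric matrix $H$. Suppose that some $G$ with $cI\preceq G\preceq CI$ satisfies $G\nabla b(z)+\nabla b(z)^\top G\preceq-cG$ whenever the position obeys $|x|\ge C\sqrt d$. Then the family has Wasserstein decay rate $r(t)=C\sqrt d\,e^{-ct}$.*

## 3. Diffusions that resist coupling

### 3.1. The underdamped Langevin diffusion

Let $\mathcal U_d(m,L)$ be the set of smooth potentials on $\mathbb R^d$ with $mI\preceq\nabla^2U\preceq LI$. Our main result is proved in Appendix C.

**Theorem 6** (Friction threshold for Markovian coupling). *There is a universal constant $K$ with the following property. Fix $0<m<L$ and $\gamma>0$.*

*(a) If $\gamma>\sqrt L-\sqrt m$, then (2) has Markovian decay rate $Ce^{-ct}$ for every $U\in\mathcal U_d(m,L)$.*

*(b) If $\gamma\le(\sqrt L-\sqrt m)/K$, then there is a regular family $U_d\in\mathcal U_d(m,L)$ for which (2) has Wasserstein decay rate $C\sqrt d\,e^{-ct}$ and resists coupling.*

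Part (a) is known [24] and is included for comparison.

*Remark.* The target in (b) is a network of weakly interacting oscillators on an expander graph. The frequency of each oscillator depends on its neighbours' energies. If an oscillator has different frequencies in the two copies, the two phases drift apart. The volatility of its energy depends on the phase, so (4) forces the energies apart, and this detunes its neighbours. On an expander, the disagreement sustains itself for an exponentially long time.

**Corollary 7** (No acceleration by coupling). *Fix $L\ge4m$ and $\gamma,\lambda>0$. Suppose that (2) has Markovian decay rate $A_de^{-\lambda t}$ for every $d$ and every $U\in\mathcal U_d(m,L)$, where $\log A_d\le e^{o(d)}$. Then*

$$\lambda\le4Km/\sqrt L.$$

The proof is in Appendix D. The synchronous coupling attains this order at $\gamma=\sqrt{L+m}$ [12], whereas the $L^2$ rate at $\gamma=\sqrt m$ is of order $\sqrt m$ [10].

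### 3.2. The overdamped Langevin diffusion

Strong convexity makes (1) contract synchronously. The next theorem, proved in Appendix E, shows that a log-Sobolev inequality cannot take its place.

**Theorem 8** (Resistance with reversible dynamics). *There is a regular family of smooth potentials for which (1) has Wasserstein decay rate $C\sqrt d\,e^{-ct}$ and resists coupling.*

*Remark.* These potentials are strongly convex outside a ball of radius $C\sqrt d$. Reflection coupling therefore gives a Markovian decay rate with $\int r\le e^{Cd}$ (see [13] or [15, Cor. 12]). For these targets that bound is optimal among Markovian couplings, up to the constant in the exponent.

### 3.3. Consequences for Stein factors

By [15, Thm. 5], the solution $u_f=\int_0^\infty(\mathbb E_Pf-P_tf)\,dt$ of the Stein equation obeys $M_1(u_f)\le M_1(f)\int r$ for any Wasserstein decay rate $r$. Together with (3), this gives the following.

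**Corollary 9** (Stein factors beyond coupling). *For the families of Theorems 6(b) and 8, $M_1(u_f)\le C\sqrt d\,M_1(f)$ for every Lipschitz $f$, while every Markovian decay rate has $\int_0^\infty r(t)\,dt\ge e^{cd}$.*

## 4. Discretized diffusions

Couplings used in computation act on Markov chains. Fix $C_*>0$. A chain is a *scheme of step $h$* if its transition from $z$ can be realized as

$$z+h\,b(z)+\sqrt h\,\sigma\xi+\mathsf r,\qquad \xi\sim\mathcal N(0,I_d),\qquad \Pr\big(|\mathsf r|>C_*h^{3/2}(\sqrt d+|z|)\big)\le C_*e^{-d}.\tag{5}$$

For suitable $C_*$, Taylor expansion shows that this covers the Euler scheme, the usual unadjusted splitting schemes, and the exact transition $P_h$. A coupling of two copies is Markovian if each is a Markov chain with the given kernel with respect to a common filtration. The following is proved in Appendix F.

**Theorem 10** (Resistance of discretizations). *For the family of Theorem 6(b) and any $C_*$, there is $h_0>0$, independent of $d$, such that every scheme of fixed step $h\le h_0$ resists coupling.*

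In particular, two chains started from independent exact draws from $P$ fail to meet for exponentially many steps, however their transitions are coupled. The choice $P_h$ shows that it does not help to see the noise in advance in blocks of length $h_0$.

## 5. Connections and conclusions

We have shown that Wasserstein decay can be exponentially faster than Markovian coupling. We have also located, up to a universal factor, the friction at which Markovian coupling stops working for strongly log-concave targets.

**Other limits on coupling.** The closest precedent is the theorem of Kumar and Ramesh [21] that Markovian couplings of the rapidly mixing Jerrum–Sinclair chain can need exponential time. Their proof also finds a drift away from the diagonal that holds under every coupling. For diffusions, Burdzy and Kendall [9] studied when Markovian couplings attain the spectral gap. Banerjee and Kendall showed that such couplings are rarely maximal [4] and can lose a polynomial order in time for the Kolmogorov diffusion [3]. We know of no earlier exponential separation for Langevin diffusions.

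**Other limits on acceleration.** Monmarché [24] characterized almost sure contraction of synchronously coupled diffusions and showed that it fails at low friction. Goujaud, Taylor and Dieuleveut [16] proved non-acceleration of the deterministic heavy-ball method. Neither result constrains couplings that use the noise, such as the reflection-type couplings of [14]. Our mechanism is related to shear-induced chaos [22].

**Other samplers and targets.** Our targets are built for the purpose, and we have not estimated $K$ or the dimension at which the effect sets in. Theorem 10 does not cover Metropolis corrections or Hamiltonian Monte Carlo with full velocity refreshment. We also do not know whether the factor $\sqrt d$ in our Wasserstein decay rates can be removed.

## Appendix A. Proof of Theorem 4

**Each copy stays typical.** Start $Z$ from $P$ and fix a small $h>0$. With overwhelming probability, $|Z_0|\le C\sqrt d$, $\sup_{t\le h}|W_t|\le 2\sqrt{hd}$, and $G_k(Z_0)\le\mathbb E_PG_k+\epsilon_0\sqrt d/2$ for all $k$. Grönwall's inequality then gives $\sup_{t\le h}|Z_t-Z_0|\le C\sqrt{hd}$. Hence $Z$ stays in $\mathcal K$ on $[0,h]$ if $h$ is small enough.

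By stationarity and a union bound, $Z$ stays in $\mathcal K$ up to time $T=e^{c'd}$ with overwhelming probability, for small $c'>0$. By Markov's inequality, the same holds from every point of a set $E_0\subseteq\mathcal K$ of overwhelming $P$-probability. Put $E=E_0^2\cap\{\Psi\ge3\beta d\}$, which has overwhelming probability by (B3).

**The barrier is not crossed.** Take any Markovian coupling started in $E$, stopped on leaving $\mathcal K^2$. Let $N$ be the martingale part of $\Psi(Z_t,Z'_t)$. By (B1), $d\langle N\rangle_t\le Cd\,dt$.

Suppose that $\Psi$ first reaches $2\beta d$ at a time $t\le T$, and let $s$ be its last earlier visit to $3\beta d$. By (B2),

$$N_s-N_t\ge\beta d+cd\,(t-s).$$

Let $t_0\le s$ be the last point of the grid of mesh $h_1=\beta/(3c)$. Then one of the following holds:

$$\sup_{t_0\le s'\le t_0+h_1}|N_{s'}-N_{t_0}|\ge\frac{\beta d}3,\qquad\quad \sup_{t'\ge t_0}\big(N_{t_0}-N_{t'}-cd\,(t'-t_0)\big)\ge\frac{\beta d}3.$$

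For fixed $t_0$, both events have exponentially small probability by the exponential martingale inequality. After decreasing $c'$, a union bound over the grid shows that $\Psi>2\beta d$ on $[0,T]$ with overwhelming probability. Now (B1) gives $|Z_t-Z'_t|\ge\beta\sqrt d/C$. ∎

## Appendix B. Proof of Proposition 5

For a regular family,

$$\mathrm{KL}(\nu P_t|P)\le Ce^{-ct}\,\mathrm{KL}(\nu|P).\tag{6}$$

For (1) this is the usual consequence of the log-Sobolev inequality. For (2) it is entropic hypocoercivity [26], with constants depending only on $\gamma$, $\sup\|\nabla^2U\|$ and the log-Sobolev constant [17].

We also have

$$\chi^2(\delta_{z'}P_1\,|\,\delta_zP_1)\le e^{C|z-z'|^2}-1.\tag{7}$$

To see this, as in [18], add to $Z$ a deterministic path from $z'-z$ to $0$. Take the path linear for (1), and of the form $(\xi,\dot\xi)$ with $\xi$ cubic for (2). The sum solves the equation started at $z'$ with an extra drift of size at most $C|z-z'|$ in the range of $\sigma$. Girsanov's theorem gives (7).

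**Inside a ball.** Let $M_1(f)\le1$. By (7) and convexity, $\mathrm{KL}(\delta_zP_1|P)\le C(d+|z|^2)$. Hence (6) and the transport inequality give

$$|P_tf(z)-\mathbb E_Pf|\le Ce^{-ct}(\sqrt d+|z|),\qquad t\ge1.\tag{8}$$

By (7) and Cauchy–Schwarz, $|\nabla P_1g|\le C(P_1g^2)^{1/2}$. Taking $g=P_nf-\mathbb E_Pf$, we obtain

$$|\nabla P_{n+1}f(z)|\le Ce^{-cn}(\sqrt d+|z|).\tag{9}$$

**Outside a ball.** Let $\tau$ be the time in $[0,1]$ that the position spends in the ball where contraction may fail. In the norm defined by $G$, the derivative flow satisfies $\|\nabla_zZ_1\|_G\le e^{-c+C\tau}$.

Let $\xi(t)$ be the position of the noiseless system with force $-Hx$, started at $z$. Then $\mathbb E\sup_{t\le1}|X_t-\xi(t)|\le C\sqrt d$. We claim that $\{t\le1:|\xi(t)|\le\epsilon|z|\}$ has measure at most $C\epsilon$ for small $\epsilon$.

For (1) this set is empty. For (2) we have $|\xi|+|\dot\xi|\ge c|z|$ and $|\ddot\xi|\le C|z|$. Any two points $s,t$ of the set thus satisfy $c|t-s|\le4\epsilon+C|t-s|^2$. They are therefore within $C\epsilon$ of each other or at least a constant apart, which proves the claim.

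It follows that $\mathbb E\tau\to0$ as $|z|/\sqrt d\to\infty$, uniformly in $d$. So there are constants $R_1$ and $\theta<1$ with $\mathbb E\|\nabla_zZ_1\|_G\le\theta$ for $|z|\ge R_1\sqrt d$.

Let $\ell_n$ be the Lipschitz constant of $P_nf$ in the norm of $G$. With (9), we get $\ell_{n+1}\le\max(\theta\ell_n,\,C\sqrt d\,e^{-cn})$, so $\ell_n\le C\sqrt d\,e^{-cn}$ for a smaller $c$. Non-integer times cost a constant factor, and Kantorovich duality completes the proof. ∎

## Appendix C. Proof of Theorem 6

### C.1. Part (a)

Under synchronous coupling, the difference $(x,v)$ solves $\dot x=v$, $\dot v=-H_tx-\gamma v$, with $mI\preceq H_t\preceq LI$. For $y=v+\gamma x/2$ and $\mathcal E=a^2|x|^2+|y|^2$,

$$\dot{\mathcal E}=-\gamma\mathcal E+2\langle y,(a^2+\gamma^2/4-H_t)x\rangle.\tag{10}$$

Thus $\mathcal E$ decays exponentially if $[m,L]\subset((a-\gamma/2)^2,(a+\gamma/2)^2)$. This holds for $a$ slightly below $\sqrt m+\gamma/2$.

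### C.2. The target for part (b)

Rescaling position and time by $\sqrt L$, we may assume $L=1$, so that $K\gamma\le1-\sqrt m$. We will choose universal constants in the order

$$\delta,\ R,\ \rho,\ \eta,\ \Lambda,\ \Omega,\ K.$$

There is a universal $\iota>0$ such that, for all large even $d$, some 3-regular graph on $d$ vertices has at least $\iota|S|$ edges leaving every set $S$ with $|S|\le d/2$ [8]. Fix such a graph. Choose colours $n_i\in\{1,\dots,10\}$ greedily so that vertices at distance one or two have different colours.

Put $\omega_i=1-\gamma\Omega n_i$ and $p_i=\omega_ix_i$. Let $\psi$ and $\chi$ be smooth and compactly supported, with $\psi$ even, $\psi(t)=t^2$ on $[-2R,2R]$, and $\chi=1$ on $[0,10]$. Define

$$U(x)=\tfrac12|p|^2+\gamma\Lambda\,\chi(|p|^2/d)\,F(p),\qquad F(p)=\sum_{\text{edges }\{i,j\}}\psi(p_i)\psi(p_j).$$

The quantities $|F|/d$, $|\nabla F|/\sqrt d$ and $\|\nabla^2F\|$ are bounded in terms of $R$. If $\Omega$ is large relative to $R$ and $\Lambda$, the second term of $U$ therefore has Hessian norm at most $\gamma\Omega$. For $K\ge42\Omega$ we obtain

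$$mI\preceq(1-21\gamma\Omega)I\preceq\nabla^2U\preceq I,$$

and the family is regular.

Outside a ball of radius $C\sqrt d$ the system is linear. There it contracts by (10), applied coordinatewise with $a_i^2=\omega_i^2-\gamma^2/4$. Proposition 5 gives the stated Wasserstein decay, and it remains to construct a barrier.

### C.3. The typical set

We use the coordinates $z_i=p_i+\mathrm iv_i\in\mathbb C$, whose norm is equivalent to the original one. In these coordinates $P$ is centred and satisfies $\mathrm{LSI}(2)$. So $\mathbb E|z|^2\le3d$, and $\mathbb E|z_i|^4$ is universally bounded.

The Euclidean norms of the vectors $((|z_i|-r/2)_+)_i$ and $((2s-|z_i|)_+)_i$ are 1-Lipschitz functions of $z$. Their second moments are at most universal multiples of $d/r^2$ and $s^3d$. Hence, for a universal $C_1$ and any fixed finite lists of $r,s>0$, there is a typical set $\mathcal K$ on which

$$|z|\le2\sqrt d,\qquad\#\{i:|z_i|>r\}\le C_1r^{-4}d,\qquad\#\{i:|z_i|<s\}\le C_1sd.$$

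Call an ordered edge $(i,j)$ *$(r,s)$-good* if $|z_i|\ge s$ and if $|z_k|,|z'_k|\le r$ for all $k$ within distance two of $j$. On $\mathcal K^2$, the number of ordered edges that are not good is at most

$$3C_1(s+20r^{-4})\,d.\tag{11}$$

Fix universal $R_0\ge2$ and $\rho_0$ for which this is at most $d/4$. We use the typical set for $r\in\{R_0,R\}$ and $s\in\{\rho_0,\rho\}$, where $R\ge R_0$.

### C.4. Forced fluctuations

Let $\mathsf R_i=v_i\partial_{p_i}-p_i\partial_{v_i}+v'_i\partial_{p'_i}-p'_i\partial_{v'_i}$, which rotates $z_i$ and $z_i'$ together. Let $\mathsf F_i=-\partial_iF(p)\,\partial_{v_i}-\partial_iF(p')\,\partial_{v'_i}$. Set

$$\mathcal R_0=\textstyle\sum\mathsf R_i,\qquad\mathcal R_1=\sum n_i\mathsf R_i,\qquad\mathcal F_0=\sum\mathsf F_i,\qquad\mathcal F_1=\sum n_i\mathsf F_i.$$

On $\mathcal K^2$ the cutoff $\chi$ is inactive, and

$$\gamma^{-1}\mathcal G_\Gamma=\gamma^{-1}\mathcal R_0-\Omega\mathcal R_1+\Lambda\mathcal F_0-\gamma\Omega\Lambda\mathcal F_1+\mathcal D_\Gamma,\tag{12}$$

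$$\mathcal D_\Gamma=\textstyle\sum_i\big(\partial_{v_i}^2-v_i\partial_{v_i}+\partial_{v'_i}^2-v'_i\partial_{v'_i}\big)+2\sum_{i,j}\Gamma_{ij}\partial_{v_i}\partial_{v'_j}.$$

Fix a smooth nondecreasing $\tau_0$ that equals the identity on $[0,4]$ and eventually equals $5$. Put $\tau(a)=R^2\tau_0(a/R^2)$. With $\eta\le\delta$ and $\phi=\frac12(\phi_\eta+\phi_\delta)$, define

$$u_j(z)=\sum_{i\sim j}\tau(|z_i|^2),\qquad\Delta_j=u_j(z)-u_j(z'),\qquad\Phi_0=\sum_j\phi(\Delta_j).$$

Let $\zeta_j\in[0,1]$ be a product of smooth cutoffs of the moduli $|z_k|,|z'_k|$, over all $k$ within distance two of $j$. Each factor is $1$ on $[0,R]$ and $0$ beyond $2R$. Set

$$q_j=\sum_{i\sim j}(v_i^2-v_i'^2),\qquad S_j=1+\sum_{i\sim j}(|z_i|^2+|z'_i|^2),\qquad w_j=\frac{\zeta_j\,\phi''(\Delta_j)}{S_j}.$$

The drift of $\tau(|z_i|^2)$ under $\mathcal D_\Gamma$ is bounded by a universal multiple of $1+v_i^2$. Where $\zeta_j\ne0$, the volatilities $a,a'$ of $u_j$ in the two copies satisfy $a^2-a'^2=8q_j$ and $(a+a')^2\le16S_j$. Thus $(a-a')^2\ge4q_j^2/S_j$. Inequality (4), applied to $\mathcal D_\Gamma$, yields

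$$\mathcal D_\Gamma\Phi_0\ge2\sum_jw_jq_j^2-C_0d\qquad\text{on }\mathcal K^2.\tag{13}$$

Here $C_0$ depends on none of the constants still to be chosen.

### C.5. Expansion

Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $[-\eta/2,\eta/2]$ and to $1$ outside $(-\eta,\eta)$. Put $\beta=\delta/200$ and

$$\Sigma=\frac14\sum_j\sum_{i\sim j}w_j\,\vartheta(\Delta_i)\,|z_i|^4.$$

**Lemma 11.** *For every sufficiently small $\delta$, one can choose $R,\rho,\eta$ so that $\Sigma\ge(C_0+2)d$ on $\mathcal K^2\cap\{\beta d\le\Phi_0\le4\beta d\}$.*

*Proof.* Let $S=\{i:|\Delta_i|\ge\eta\}$. For $r\le R$, an $(r,s)$-good edge $(i,j)$ with $i\in S$ contributes at least $\phi''(\Delta_j)s^4/(4+24r^2)$ to $\Sigma$.

Suppose first that $|S|\ge d/2$. Then at least $3d/2$ ordered edges start in $S$. Since $\phi(\delta)\ge0.4\delta$, at most $d/20$ vertices have $|\Delta_j|>\delta$. At least $d$ of the edges are therefore $(R_0,\rho_0)$-good and have $|\Delta_j|\le\delta$. Hence

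$$\Sigma\ge\frac{\rho_0^4\,d}{6\delta\,(4+24R_0^2)},$$

which suffices for small $\delta$.

Suppose now that $|S|<d/2$, and take $\eta\le\beta/2$. Since $|\Delta_j|\le15R^2$, we have $\beta d\le\Phi_0\le\eta d+15R^2|S|$. So at least $\iota\beta d/(30R^2)$ edges lead from $S$ to its complement. Choose $R$ large and then $\rho$ small, so that (11) at $(R,\rho)$ is at most half of this number. Each remaining edge is good and has $\phi''(\Delta_j)\ge1/(6\eta)$. Hence

$$\Sigma\ge\frac{\iota\beta d}{60R^2}\cdot\frac{\rho^4}{6\eta\,(4+24R^2)},$$

which suffices for small $\eta$. ∎

### C.6. Averaging

We now convert the sum in (13) into $\Sigma$ by the perturbed test function method [25].

A *local sum* is a function $\sum_jg_j$ in which $g_j$ depends only on the coordinates $z_k,z'_k$ within a bounded distance of $j$. We also require $g_j$ and each of its derivatives to be bounded, uniformly in $j$ and $d$. Each of $\mathcal R_1,\mathcal F_0,\mathcal F_1,\mathcal D_\Gamma$ maps a local sum to a function that is $O(d)$ on $\mathcal K^2$, uniformly in $\Gamma$.

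The flows of $\mathcal R_0$ and $\mathcal R_1$ commute and have period $2\pi$. Write $\langle\cdot\rangle_0$ for the average over the first flow and $\langle\cdot\rangle$ for the average over both. Under $\langle\cdot\rangle$, any two sites of different colours are rotated by independent uniform angles.

Since $v_i^2=\frac12(|z_i|^2-\operatorname{Re}z_i^2)$ and the neighbours of $j$ have distinct colours,

$$\langle q_j^2\rangle\ge\frac18\sum_{i\sim j}|z_i^2-z_i'^2|^2\ge\frac18\sum_{i\sim j}\vartheta(\Delta_i)\big(|z_i|^4-2\operatorname{Re}\pi_i\big),\qquad\pi_i=z_i^2\,\overline{z'_i}^{\,2}.\tag{14}$$

To cancel the last term, define

$$\Phi_1=-\frac12\sum_j\sum_{i\sim j}w_j\,\frac{\vartheta(\Delta_i)}{\Delta_i}\operatorname{Im}\pi_i,\qquad\Theta=\Phi_0+\Lambda^{-1}\Phi_1.$$

Then $\Theta$ is a local sum annihilated by every $\mathsf R_i$.

The operator $\mathcal F_0$ is the Poisson bracket $\{\cdot\,,F(p)+F(p')\}$, and rotations preserve brackets. Therefore $\langle\mathcal F_0\Theta\rangle=\{\Theta,\bar F\}$, where $\bar F=\langle F(p)+F(p')\rangle$. Adjacent sites have different colours, so $\bar F$ depends only on the moduli. It thus has zero bracket with $\Phi_0$, $w_j$ and $\Delta_i$.

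An edge $\{i,k\}$ with moduli at most $2R$ contributes $\frac14(|z_i|^2|z_k|^2+|z'_i|^2|z'_k|^2)$ to $\bar F$. Moreover $\{z_i,|z_i|^2\}=-2\mathrm iz_i$. So for $i\sim j$ and $\zeta_j\neq0$,

$$\{z_i,\bar F\}=-\tfrac{\mathrm i}2u_i(z)\,z_i,\qquad\{\operatorname{Im}\pi_i,\bar F\}=-\Delta_i\operatorname{Re}\pi_i.$$

Consequently

$$\Lambda\langle\mathcal F_0\Theta\rangle=\frac12\sum_j\sum_{i\sim j}w_j\,\vartheta(\Delta_i)\operatorname{Re}\pi_i.$$

By (14), the local sum $g=\Lambda\mathcal F_0\Theta+2\sum_jw_jq_j^2$ satisfies $\langle g\rangle\ge\Sigma$.

Next define the local sums

$$\Xi_0=\int_0^{2\pi}\Big(1-\frac\alpha{2\pi}\Big)e^{\alpha\mathcal R_0}g\,d\alpha,\qquad\Xi_1=\int_0^{2\pi}\Big(1-\frac\alpha{2\pi}\Big)e^{\alpha\mathcal R_1}\langle g\rangle_0\,d\alpha.$$

They do not depend on $\Omega$ or $\gamma$. Integration by parts gives $\mathcal R_0\Xi_0=\langle g\rangle_0-g$ and $\mathcal R_1\Xi_1=\langle g\rangle-\langle g\rangle_0$. Also $\mathcal R_0\Xi_1=0$. Our barrier is

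$$\Psi=\Theta+\gamma\,\Xi_0-\Omega^{-1}\Xi_1.$$

By (12) and (13), on $\mathcal K^2$,

$$\gamma^{-1}\mathcal G_\Gamma\Psi\ge\Sigma-C_0d-\varepsilon d,\qquad|\Psi-\Phi_0|\le\varepsilon d,\qquad\varepsilon=\frac{C'}\Lambda+C''\Big(\frac1\Omega+\gamma\Omega\Big).$$

Here $C'$ depends only on $\delta,R,\eta$, and $C''$ depends on these and $\Lambda$. Since $\gamma\le1/K$, we may choose $\Lambda$, then $\Omega$, then $K$ so that $\varepsilon\le\beta\le1$. Lemma 11 now gives (B2). Condition (B1) holds because $\Psi$ and $\Phi_0$ are local sums and $\Phi_0$ vanishes on the diagonal.

For (B3), fix $i\sim j$ and condition on all variables except $v_i$. With probability at least $1/2$ we have $|p_i|\le2$. In that case $\Delta_j$ equals $v_i^2$ plus a constant on $\{|v_i|\le1\}$. Hence $\mathbb E|\Delta_j|\ge c_1$ for a universal $c_1>0$ that does not depend on our choices.

Taking $\delta\le c_1/2$ gives $\mathbb E\Phi_0\ge5\beta d$. As $\Phi_0$ is $C\sqrt d$-Lipschitz, $\Phi_0\ge4\beta d$ with overwhelming probability. This proves (B3), and Theorem 4 applies. ∎

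## Appendix D. Proof of Corollary 7

If $\gamma\le(\sqrt L-\sqrt m)/K$, Theorem 6(b) and (3) give $A_d\exp(-\lambda e^{cd})\ge c$. This contradicts the assumption on $A_d$, so $\gamma>\sqrt L/(2K)$.

Now take $U=m|x|^2/2$. Under any coupling, $\mathbb E(Z_t-Z'_t)$ solves a linear equation with characteristic polynomial $s^2+\gamma s+m$. One root has real part at least $-2m/\gamma$. Hence $\lambda\le2m/\gamma\le4Km/\sqrt L$. ∎

## Appendix E. Proof of Theorem 8

### E.1. The target

By Kashin's theorem [20], for every $n$ there is an orthogonal matrix $O_n$ with $\|a\|_1+\|O_na\|_1\ge c\sqrt n\,|a|$ for all $a\in\mathbb R^n$. For $d=2n$, put $O(a,a')=(O_n^\top a',O_na)$ and $B=I+O/12$. Then $O$ is symmetric with zero diagonal, $O^2=I$, and

$$\|x\|_1+\|Ox\|_1\ge c\sqrt d\,|x|.\tag{15}$$

For a large constant $\omega$, let

$$\lambda(y)=e^{\omega(2+\cos y)},\qquad\theta(y)=\int_0^y\lambda,\qquad\varrho(\theta)=1+\tfrac12\cos\theta,\qquad s(y)=\frac1{\varrho(\theta(y))}\in[\tfrac23,2].$$

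Define $y(x)$ by $x=\int_0^ydt/s(t)$, and set $w(x)=\log s(y(x))$. The function $w$ is even, has bounded derivatives, and has oscillation $\log3$. Integration by parts gives $|x-y|\le\omega e^{-\omega}(1+|y|)$.

Let $q$ be smooth and convex, with $q=0$ on $[0,441]$ and $q'=1$ on $[442,\infty)$. Define

$$U(x)=\tfrac12x^\top Bx+\sum_jw(x_j)+Q(x),\qquad Q(x)=(1+\sup|w''|)\,d\,q(|x|^2/d).$$

Then $\nabla^2U$ is bounded, $\nabla U$ is within $C\sqrt d$ of a linear map, and $\nabla^2U\succeq I$ for $|x|^2\ge442d$. In the coordinates $y_j=y(x_j)$, with $s_j=s(y_j)$,

$$\mathcal A=\sum_j\big(s_j^2\,\partial_{y_j}^2-s_j(Bx+\nabla Q)_j\,\partial_{y_j}\big).\tag{16}$$

### E.2. The log-Sobolev inequality

Let $P^0$ be the law obtained by dropping $Q$. We follow Bauerschmidt and Bodineau [5]. Put $J=(2I-O)/12$, so that $0\prec J\preceq I/4$, and draw $\xi\sim\mathcal N(Jx,J)$ given $x\sim P^0$.

Given $\xi$, the $x_j$ are independent with densities proportional to $\exp(-\frac7{12}x_j^2+\xi_jx_j-w(x_j))$. This conditional law satisfies $\mathrm{LSI}(3)$ by the Holley–Stroock lemma and tensorization. The potential of $\xi$ has Hessian at least $4I-3I$, so the law of $\xi$ satisfies $\mathrm{LSI}(1)$.

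Split $\mathrm{KL}(\nu|P^0)$ into its conditional part and its $\xi$-marginal part. The conditional part is at most $\frac32I(\nu|P^0)$. The relative score of the $\xi$-marginals is the difference of the two conditional means of $x$. By the transport inequality, the marginal part is therefore at most three times the conditional part. Hence $P^0$ satisfies $\mathrm{LSI}(12)$.

In particular, $\mathbb E_{P^0}|x|^2\le12d$. So $P^0(Q=0)\ge\frac12$ and $dP/dP^0\le2$.

To restore $Q$, let $\mathcal V=|y|^2$. Since $x_j/y_j\in[\frac12,\frac32]$, formula (16) gives $\mathcal A\mathcal V\le8d-\mathcal V/6$. Also $|\nabla_x\mathcal V|^2\le16\mathcal V$. For $\mathcal W=1+e^{\mathcal V/192-d}$ it follows that

$$-\frac{\mathcal A\mathcal W}{\mathcal W}\ge\frac{\mathcal V/12-8d}{192}\cdot\frac{\mathcal W-1}{\mathcal W}\ge c\,\mathcal V\,\mathbf 1\{\mathcal V\ge192d\}-de^{-d/2}.$$

We have $\mathbb E_\nu[-\mathcal A\mathcal W/\mathcal W]\le\frac14I(\nu|P)$ by integration by parts [1]. Moreover $Q+12|\nabla Q|^2\le C\mathcal V\,\mathbf 1\{\mathcal V\ge192d\}$. So for large $d$,

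$$\mathrm{KL}(\nu|P)\le12\,I(\nu|P)+\mathbb E_\nu\big[Q+12|\nabla Q|^2\big]\le C\,I(\nu|P)+\tfrac12.$$

A function $f$ vanishing on half of the mass has $\operatorname{Ent}_Pf^2\ge(\log2)\,\mathbb E_Pf^2$, and $\log2>\frac12$. Applying this to the positive and negative parts of $f$ about a median gives a Poincaré inequality. Rothaus's lemma [2, Sec. 5.1] then gives $\mathrm{LSI}(C)$. The family is thus regular, and Proposition 5 supplies the Wasserstein decay.

### E.3. Correctors

We choose constants in the order $\rho,\beta,\eta,\epsilon,R,\omega$. Terms $o(\cdot)$ refer to $\omega\to\infty$, uniformly in $d$. In displayed estimates $C$ is universal.

Under $P^0$, the conditional density of each $x_j$ is at most three times a normal density of unit variance. Each $(Bx)_j$ is centred and subgaussian. Since $dP/dP^0\le2$, the argument of C.3 gives a typical set $\mathcal K$ on which

$$|x|\le5\sqrt d,\qquad\sum_j(|(Bx)_j|-R)_+^2\le\frac{Cd}{R^2},\qquad\#\{j:|\sin y_j|<\rho\}\le C\rho d.$$

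The term $Q$ vanishes near $\mathcal K$.

Let $\kappa=8/9$. The trigonometric polynomials $\varrho-\kappa\varrho^2$ and $1-\kappa\varrho^2$ have mean zero, so they equal $T_1''$ and $T_2''$ for periodic $T_1,T_2$. Put $g_k(y)=T_k(\theta(y))/\lambda(y)^2$. Then $g_k^{(l)}=O(\lambda^{l-2})$ for $l\le2$, and

$$s^2g_1''=s-\kappa+o(1),\qquad s^2g_2''=s^2-\kappa+o(1).\tag{17}$$

**The drift.** Let $\tau$ be smooth and bounded, with bounded derivatives and $|\tau(a)-a|\le(|a|-R)_+$. Set

$$u_j=y_j+g_1(y_j)\,\tau((By)_j),\qquad\Delta=u(x)-u(x').$$

The map $u$ is Lipschitz, $u_j=y_j+o(1)$, and $|\nabla_xu_j|=s_j+o(1)$. By (16) and (17), on $\mathcal K$,

$$\mathcal Au_j=-s_j(Bx)_j+(s_j-\kappa)\,\tau((By)_j)+e_j,\qquad|e|=o(\sqrt d).$$

Choosing $R$ and then $\omega$ large, we obtain

$$|\mathcal G_\Gamma\Delta+\kappa B\Delta|\le\epsilon\sqrt d\qquad\text{on }\mathcal K^2.\tag{18}$$

**The volatility.** Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $\eta/2$ and to $1$ above $\eta$. For scalars $y,y'$, define

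$$\psi(y,y')=-\zeta(\cos y-\cos y')\big(g_2(y)-2s(y')g_1(y)\big).$$

On its support, $\lambda(y')\le e^{-\omega\eta/2}\lambda(y)$. Hence $\psi$ and all its derivatives of order at most two are $o(1)$, except for $\partial_y^2\psi$. Writing $s=s(y)$ and $\tilde s=s(y')$, we have by (17)

$$s^2\partial_y^2\psi=-\zeta\cdot\big(s^2-\kappa-2\tilde s(s-\kappa)\big)+o(1).$$

Moreover,

$$(s-\tilde s)^2-\big(s^2-\kappa-2\tilde s(s-\kappa)\big)=(\tilde s-\kappa)^2+\kappa-\kappa^2\ge\tfrac8{81}.$$

Let $\Xi=\sum_j\big(\psi(y_j,y'_j)+\psi(y'_j,y_j)\big)$ and $N=\#\{j:|\cos y_j-\cos y'_j|\ge\eta\}$. The two cutoffs in each summand have disjoint supports. So on $\mathcal K^2$,

$$\sum_j\big(s(y_j)-s(y'_j)\big)^2+\mathcal G_\Gamma\Xi\ge\tfrac8{81}N-o(d).\tag{19}$$

### E.4. The barrier

Define the convex function

$$H(\Delta)=\int_0^\infty e^{-t}\sum_j\phi_\epsilon\big((e^{-t\kappa B}\Delta)_j\big)\,dt.$$

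It satisfies $|\nabla H|\le\sqrt d$ and $\langle\nabla H,-\kappa B\Delta\rangle\ge H-\|\Delta\|_1$. Since $O^2=I$,

$$e^{-t\kappa B}\Delta=e^{-\kappa t}\big(\cosh(\kappa t/12)\,\Delta-\sinh(\kappa t/12)\,O\Delta\big).$$

The equivalence of norms on $\mathbb R^2$ and (15) then give $H\ge c_1\sqrt d\,|\Delta|-\epsilon d$ for a universal $c_1\in(0,1]$.

Put $\Psi=H(\Delta)+|\Delta|^2+2\Xi$, with $\omega$ so large that $2|\Xi|\le\beta d$. Write $|\Delta|=\delta\sqrt d$ and take $\beta\le1/4$. If $2\beta d\le\Psi\le3\beta d$, then $\beta/2\le\delta\le2\sqrt\beta$. Combining (4), (18) and (19), we get

$$\mathcal G_\Gamma\Psi\ge(c_1\delta-2\delta^2-C\epsilon)\,d-\|\Delta\|_1+\tfrac{16}{81}N.\tag{20}$$

If $\|\Delta\|_1\le c_1\delta d/2$, the right side is at least $c_1\beta d/16$ once $\beta$ and then $\epsilon$ are small.

Otherwise, Cauchy–Schwarz shows that at least $c_1^2d/16$ indices have $|\Delta_j|\ge c_1\delta/4$. Discard those with $|\sin y_j|<\rho$ or $|\Delta_j|>\rho/4$. They number at most $(C\rho+64\beta/\rho^2)d$, which is at most $c_1^2d/32$ for small $\rho$ and then small $\beta$.

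Each remaining index has $c_1\beta/16\le|y_j-y'_j|\le\rho/2$. Hence $|\cos y_j-\cos y'_j|\ge c_1\beta\rho/32$, and we take this value as $\eta$. Then $N\ge c_1^2d/32$. Since $\|\Delta\|_1\le2\sqrt\beta\,d$, the right side of (20) is again at least $cd$ for small $\beta$ and $\epsilon$. This proves (B2).

Condition (B1) follows from the bounds on $u$, $H$ and $\psi$. Finally, the one-dimensional marginals of $P$ have universally bounded densities. So $\mathbb E|x-x'|\ge2c_2\sqrt d$ under $P\otimes P$ for a universal $c_2>0$, and $|\Delta|\ge c_2\sqrt d$ with overwhelming probability. Taking $4\beta\le c_2^2$ gives (B3), and Theorem 4 applies. ∎

## Appendix F. Proof of Theorem 10

We use $\mathcal K$ and $\Psi$ from Appendix C. Given a Markovian coupling, draw the variables $\xi_n,\xi_n'$ of (5) from their conditional laws given the respective transitions. Each is then standard normal given the joint past. Below, $C$ does not depend on $h$, although the exponent in "overwhelming probability" may.

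**Each copy stays typical.** By (8), there is $T$ such that $P_tG_k(z)\le\mathbb E_PG_k+\epsilon_0\sqrt d/2$ for all $z\in\mathcal K$ and $t\ge T$. Put $n_0=\lceil T/h\rceil$.

Start from $z\in\mathcal K$, and let $\bar Z$ be the Euler chain driven by the same $\xi_n$. For $n\le n_0$, Grönwall's inequality gives three facts:

- $|Z_n-\bar Z_n|\le C\sqrt{hd}$ with overwhelming probability;
- the law of $\bar Z_n$ is within $C\sqrt{hd}$ of $\delta_zP_{nh}$ in $W_1$;
- $\bar Z_n$ is a $C$-Lipschitz function of the Gaussian inputs.

For small $h$, Gaussian concentration therefore gives $G_k(Z_n)\le P_{nh}G_k(z)+\epsilon_0\sqrt d/2$ with overwhelming probability. In particular, $Z_n\in\mathcal K$ implies $Z_{n+n_0}\in\mathcal K$ with overwhelming probability.

The functions $P_{nh}G_k$ with $n\le n_0$ are $C$-Lipschitz and have mean $\mathbb E_PG_k$. So, from a set of starting points of overwhelming $P$-probability, the first $n_0$ steps also lie in $\mathcal K$ with overwhelming probability. A union bound covers $e^{cd}$ steps.

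**One step.** Condition on the past, with $(Z_n,Z'_n)\in\mathcal K^2$. Let $D_j$ be the increment of the pair at site $j$. As $\Psi$ is a local sum, its Hessian has bounded norm, and its second-order Taylor remainder is at most $C\sum_j\min(|D_j|^2,|D_j|^3)$.

Let $A=h^{-1/10}$. With overwhelming probability, $|\xi_n|\le2\sqrt d$ and $\sum_j(|\xi_{n,j}|-A)_+^2\le Cd/A^2$, and likewise for $\xi'_n$. Splitting the noise at level $A$ bounds the remainder by

$$C(A^3h^{3/2}+h/A^2+h^2)\,d\le Ch^{6/5}d.$$

In the Taylor polynomial, the terms containing $\mathsf r$ and the second-order terms containing $b$ are $O(h^{3/2}d)$. The two terms linear in the noise are centred Gaussians of variance at most $Chd$. They are therefore at most $h^{6/5}d$ in size with overwhelming probability.

What remains is $h$ times the first-order part of $\mathcal G_\Gamma\Psi$, plus

$$\tfrac h2\big(\xi_n^\top M\xi_n+\xi_n'^\top M'\xi'_n+2\xi_n^\top M''\xi'_n\big),$$

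where $M,M',M''$ have bounded norm. Take a singular value decomposition $M''=\sum_k\mu_ka_kb_k^\top$. Then

$$2\xi_n^\top M''\xi'_n\ge-\sum_k\mu_k\big(\langle a_k,\xi_n\rangle^2+\langle b_k,\xi'_n\rangle^2\big).$$

The resulting lower bound is a sum of two quadratic forms, each in a single standard normal vector. By Bernstein's inequality, it is within $h^{6/5}d$ of its mean with overwhelming probability, whatever the joint law of $(\xi_n,\xi'_n)$. That mean is $h$ times the second-order part of $\mathcal G_\Gamma\Psi$ at $\Gamma=-\sum_ka_kb_k^\top$.

Writing $\Psi_n=\Psi(Z_n,Z'_n)$, we conclude that with overwhelming probability

$$\Psi_{n+1}-\Psi_n\ge h\min_{\|\Gamma\|\le1}\mathcal G_\Gamma\Psi-Ch^{6/5}d,\qquad|\Psi_{n+1}-\Psi_n|\le C\sqrt h\,d.$$

For small $h$, the second bound keeps each step below $\beta d$. The first, together with (B2), makes $\Psi_n$ increase whenever it lies in $[2\beta d,3\beta d]$. Starting from $\Psi_0\ge3\beta d$, a union bound gives $\Psi_n\ge2\beta d$ for $e^{cd}$ steps. Condition (B1) completes the proof. ∎

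## References

1. D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.* 13, 2008.
2. D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators.* Springer, 2014.
3. S. Banerjee and W. S. Kendall. Coupling the Kolmogorov diffusion: maximality and efficiency considerations. *Adv. Appl. Probab.* 48A, 2016.
4. S. Banerjee and W. S. Kendall. Rigidity for Markovian maximal couplings of elliptic diffusions. *Probab. Theory Related Fields* 168, 2017.
5. R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276, 2019.
6. N. Biswas, P. E. Jacob and P. Vanetti. Estimating convergence of Markov chains with L-lag couplings. *NeurIPS*, 2019.
7. N. Biswas and L. Mackey. Bounding Wasserstein distance with couplings. *J. Amer. Statist. Assoc.* 119, 2024.
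8. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
9. K. Burdzy and W. S. Kendall. Efficient Markovian couplings: examples and counterexamples. *Ann. Appl. Probab.* 10, 2000.
10. Y. Cao, J. Lu and L. Wang. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.* 247, 2023.
11. M.-F. Chen and S.-F. Li. Coupling methods for multidimensional diffusion processes. *Ann. Probab.* 17, 1989.
12. A. S. Dalalyan and L. Riou-Durand. On sampling from a log-concave density using kinetic Langevin diffusions. *Bernoulli* 26, 2020.
13. A. Eberle. Reflection couplings and contraction rates for diffusions. *Probab. Theory Related Fields* 166, 2016.
14. A. Eberle, A. Guillin and R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.* 47, 2019.
15. J. Gorham, A. B. Duncan, S. J. Vollmer and L. Mackey. Measuring sample quality with diffusions. *Ann. Appl. Probab.* 29, 2019. arXiv:1611.06972.
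16. B. Goujaud, A. Taylor and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291.
17. A. Guillin and P. Monmarché. Uniform long-time and propagation of chaos estimates for mean field kinetic particles in non-convex landscapes. *J. Stat. Phys.* 185, 2021.
18. A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations* 253, 2012.
19. P. E. Jacob, J. O'Leary and Y. F. Atchadé. Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. Ser. B* 82, 2020.
20. B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
21. V. S. A. Kumar and H. Ramesh. Coupling vs. conductance for the Jerrum–Sinclair chain. *Random Structures Algorithms* 18, 2001.
22. K. K. Lin and L.-S. Young. Shear-induced chaos. *Nonlinearity* 21, 2008.
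23. Q. Liu, L. Mackey and C. Oates. Probabilistic inference and learning with Stein's method. arXiv:2603.07467.
24. P. Monmarché. Almost sure contraction for diffusions on $\mathbb R^d$. Application to generalized Langevin diffusions. *Stochastic Process. Appl.* 161, 2023.
25. G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan. Martingale approach to some limit theorems. *Duke Univ. Math. Ser.* III, 1977.
26. C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202, 2009.
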